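\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\Box$\medskip}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\yb}{\bar{\mathbf{y}}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\yh}{\hat{\mathbf{y}}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Approximating Equilibria of Non-zero-sum Games\\
using Best Response Oracles: the Threshold is Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well Nash equilibria can be approximated, in the multiplicative sense, when two players minimize positive bilinear costs. Each player may have exponentially many pure strategies, accessed through an oracle that minimizes linear objectives. We give an algorithm, polynomial in the input size and $1/\eps$, that finds strategies under which each player pays at most $2+\eps$ times the cost of a best response. We then show that the factor $2-\eps$ is PPAD-hard to achieve. In particular, $2$ is the exact threshold for two-player Bayesian games and extensive-form games with positive costs. The same reduction shows that finding a relative $\gamma$-approximate Nash equilibrium of a bimatrix game is PPAD-complete for every $\gamma<1$. This answers a question of Daskalakis without appeal to any PCP-type hypothesis.
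\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a game in which Players I and II each pay a positive cost and each wishes to pay as little as possible. The two cost functions, $C_1$ and $C_2$, need not be related in any way. We call a pair of mixed strategies an {\em $\alpha$-equilibrium} if each player's expected cost is at most $\alpha$ times the cost of a best response to the other's strategy. A $1$-equilibrium is a Nash equilibrium, and finding one is PPAD-hard \citep{CDT}. For which $\alpha$ can an $\alpha$-equilibrium be found efficiently?

\cite{HLP} studied multiplicative guarantees of this kind for zero-sum games. They showed that a best response oracle suffices to solve such games even when one player has exponentially many strategies, and they used this to solve a range of search games. They also related their guarantee to the {\em relative} approximate Nash equilibria of \cite{D13}, which are defined for all games. Our aim is to find out how much of their approach survives when the players' interests are not exactly opposed. The large literature on additive approximation does not answer this, because the cost of a best response may be exponentially smaller than the largest cost in the game. We know of no earlier polynomial time algorithm with a constant $\alpha$, even for games given by two explicit cost matrices.

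We show that the threshold is $\alpha=2$. If the costs are bilinear and each player has an oracle for linear objectives, then a $(2+\eps)$-equilibrium can be found by solving polynomially many zero-sum games (Theorem~\ref{thm:alg}). Finding a $(2-\eps)$-equilibrium is PPAD-hard, even in games for which the oracles are trivial to implement (Theorem~\ref{thm:hard}).

The hardness proof also settles a question about ordinary bimatrix games, whose payoffs may have either sign. \cite{D13} proved that relative $\gamma$-{\em well-supported} equilibria are PPAD-hard to find for every $\gamma<1$. He left open the case of relative $\gamma$-approximate equilibria, which constrain only the expected payoffs. \cite{BPR} obtained hardness for a small constant $\gamma$ as a consequence of their PCP conjecture for PPAD. We prove it directly, for every $\gamma<1$ (Theorem~\ref{thm:relative}).

\subsection{Example: Meeting on a Line}
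\label{sec:example}

A small game shows why the number $2$ appears. The players choose points $s,t\in\{0,1,\ldots,m\}$, and both pay $1+(s-t)^2$. We call this game MEET. Suppose they draw their points independently from the same distribution, with an integer mean and variance $V$. Each then pays $1+2V$ in expectation. The best response is to go to the mean, which costs $1+V$.

So every such distribution gives a $2$-equilibrium, however diffuse it is. It gives a $(2-\eps)$-equilibrium only if $V<1/\eps$, however large $m$ is. With a factor of $2$ available, each player can afford as much noise as the opponent creates, and this noise makes deviations unattractive. Our algorithm builds such self-sustaining noise in an arbitrary game. Below $2$ the noise must die out. The players are then forced to be very precise, and our reduction uses that precision to make them compute a fixed point.

\subsection{Overview of Paper}
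\label{sec:overview}

Section~\ref{sec:prelim} describes the model, and Section~\ref{sec:alg} presents the algorithm. Its starting point is the zero-sum game whose payoff is the difference of the two costs. That game was used for additive approximation by \cite{BBM}, and rescaling one cost so that it has value zero goes back to \cite{vN}. The new ingredient is a process that shrinks both strategy sets while keeping the value near zero. We bound its length with a determinant argument familiar from linear bandits \citep{AK,DHK}.

The case in which both players {\em maximize} non-negative payoffs is different. There a player can secure half of the best response payoff by playing a best response half of the time, and \cite{FNS} obtain a factor of $2$ with supports of size two. For a player who minimizes, the other half of the time can be arbitrarily expensive. Hardness results for non-negative payoffs, for small constants and well-supported equilibria, are due to \cite{R18} and \cite{DFHM}.

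Section~\ref{sec:hard} contains the hardness results. We reduce from the Pure-Circuit problem of \cite{DFHM}. Imitation games with squared distances are a standard way to encode fixed points \citep{MT,B16,R16}. Our observation is that, for maps with Lipschitz constant close to $1$, they tolerate any multiplicative error below $2$. To pass to bimatrix games we add the usual high-stakes hide-and-seek game \citep{DGP,CDT}.

Section~\ref{sec:app} gives applications, including non-zero-sum versions of some of the search games of \cite{HLP}.

\section{Preliminaries}
\label{sec:prelim}

The pure strategies of each player form a finite set of vectors in $\mathbb{Z}^d$. We identify a mixed strategy with its mean, so the sets of mixed strategies are polytopes $X$ and $Y$. The costs are $C_k(\x,\y)=\x^TM_k\y$ for $k=1,2$, where $M_1$ and $M_2$ are given rational matrices. We are also given an integer $\mu$ such that
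\[
1\le C_k(\x,\y)\le\mu\qquad\mbox{for all }\x\in X,\ \y\in Y,
\]
and a bound $L$ on the encoding length of $M_1$, $M_2$, $\mu$ and each pure strategy. A bimatrix game is the case in which the pure strategies are unit vectors.

We assume that each player has a polynomial time {\em linear best response oracle}, which takes a rational vector $\bw$ and returns a pure strategy of that player having minimum inner product with $\bw$. This is the standard access model for bilinear zero-sum games \citep{IKLMPT,ADHLMS}. It asks for more than best responses in the game itself, because we will apply it to auxiliary games that involve both cost functions.

Write $\beta_1(\y)=\min_{\x\in X}C_1(\x,\y)$ and $\beta_2(\x)=\min_{\y\in Y}C_2(\x,\y)$. Then $(\x,\y)$ is an $\alpha$-equilibrium if
\[
C_1(\x,\y)\le\alpha\beta_1(\y)\quad\mbox{and}\quad C_2(\x,\y)\le\alpha\beta_2(\x).
\]
For costs of arbitrary sign, $(\x,\y)$ is a {\em relative $\gamma$-approximate Nash equilibrium} if $C_k(\x,\y)\le\beta_k+\gamma|\beta_k|$ for $k=1,2$. This is the definition of \cite{D13}, with payoffs written as negative costs. For positive costs it is the same as a $(1+\gamma)$-equilibrium. Both notions are unchanged if either cost function is multiplied by a positive constant.

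We use the oracles through the following standard fact.

\begin{lemma}\label{lem:zs}
Let $X'\subseteq X$ and $Y'\subseteq Y$ be non-empty polytopes, each defined by one additional rational linear inequality, and let $G$ be a rational bilinear form. The value $\min_{\x\in X'}\max_{\y\in Y'}G(\x,\y)$ and a pair of optimal strategies can be computed in time polynomial in $d$, $L$ and the encoding length of $G$ and the inequalities. Each strategy can be written as a convex combination of at most $d+1$ pure strategies in the same time.
\end{lemma}

\begin{proof}
Linear optimization and separation are polynomially equivalent for well-described polyhedra \citep[Theorem 6.4.9]{GLS}. Hence we can separate over $X'$ and optimize over $Y'$. This gives a separation oracle for the polyhedron
\[
\{(\x,v):\x\in X',\ G(\x,\y)\le v\mbox{ for every vertex $\y$ of }Y'\},
\]
whose inequalities have polynomial length, so we can minimize $v$ over it. The other player is treated in the same way. The decomposition into vertices of $X$ and $Y$ is Theorem 6.5.11 of the same book.
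\end{proof}

\section{Balancing Approach}
\label{sec:alg}

We first explain the idea. After rescaling the costs to functions $P$ and $Q$, we build unnormalized strategies $\xb$ and $\yb$, of total weights $\sigma$ and $\tau$. We stop when every response to either of them costs at least about $1$. If $\sigma=\tau$, normalizing then gives an equilibrium with factor about $\max\{P(\xb,\yb),Q(\xb,\yb)\}/\sigma$. So it is enough that each unit of weight, whoever adds it, raises both $P(\xb,\yb)$ and $Q(\xb,\yb)$ by at most about $1$.

A player controls the effect on his own cost by adding weight only to {\em active} strategies, meaning those that currently cost him at most $1$. The effect on the opponent is controlled in advance: she adds only strategies that cost her no more than they cost him, whichever active strategy he uses. Both players have such strategies precisely when the zero-sum game with payoff $P-Q$, restricted to the active strategies, has value zero. Adding weight on one side moves this value down, and adding weight on the other moves it up, so we can keep it near zero.

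We now give the details. Fix a rational $\eps\in(0,1]$ and put
\[
\delta=\frac{1}{\lceil 20/\eps\rceil},\qquad U=\mu^3,\qquad \rho=\frac{\delta^2}{U^2},\qquad D=\frac{(d+1)U}{\delta}.
\]
The value $\min_{X}\max_{Y}(\mu C_1-\lambda C_2)$ is a $\mu$-Lipschitz function of $\lambda$. It is non-negative at $\lambda=1$ and non-positive at $\lambda=\mu^2$. By bisection we find $\lambda\in[1,\mu^2]$ for which it lies in $[-\delta,\delta]$, and we set $P=\mu C_1$ and $Q=\lambda C_2$. Both take values in $[1,U]$ on $X\times Y$.

For non-negative combinations $\xb$ of points of $X$ and $\yb$ of points of $Y$, define
\begin{align*}
a(\yb)&=\min_{\x\in X}P(\x,\yb), & X(\yb)&=\{\x\in X:P(\x,\yb)\le1\},\\
b(\xb)&=\min_{\y\in Y}Q(\xb,\y), & Y(\xb)&=\{\y\in Y:Q(\xb,\y)\le1\}.
\end{align*}
The sets $X(\yb)$ and $Y(\xb)$ contain the active strategies. Since costs are positive, they can only shrink as weight is added. When they are non-empty, let
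\[
v(\xb,\yb)=\min_{\x\in X(\yb)}\ \max_{\y\in Y(\xb)}\ \big(P(\x,\y)-Q(\x,\y)\big).
\]
We call $(\xb,\yb)$ {\em balanced} if $a(\yb)\le1-\delta$, $b(\xb)\le1-\delta$ and $|v(\xb,\yb)|\le\delta$. By the choice of $\lambda$, the pair $(\mathbf 0,\mathbf 0)$ is balanced. The algorithm is as follows.

\begin{enumerate}
\item Set $\xb=\yb=\mathbf 0$, $\sigma=\tau=0$ and $k=1$.
\item Compute optimal strategies $\x^*$ and $\y^*$ for the game that defines $v(\xb,\yb)$. Write each as a convex combination of at most $d+1$ pure strategies. Round the coefficients up or down to multiples of $1/D$, keeping their sum equal to $1$. Call the results $\x_k$ and $\y_k$.
\item Let $\theta$, $s_{\max}$ and $t_{\max}$ be the largest multiples of $\rho$ such that
\[
\theta P(\x_k,\y_k)\le\delta,\qquad b(\xb+s_{\max}\x_k)\le1-\delta,\qquad a(\yb+t_{\max}\y_k)\le1-\delta.
\]
\item If $\min\{s_{\max},t_{\max}\}\le\theta$, set $(s_k,t_k)=(s_{\max},t_{\max})$ and declare this round to be the last. Otherwise, find a point $(s_k,t_k)\in\rho\mathbb{Z}^2$ on the polygonal path
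\begin{equation}
(s_{\max},0)\to(s_{\max},\theta)\to(\theta,\theta)\to(\theta,t_{\max})\to(0,t_{\max})
\label{eq:path}
\end{equation}
for which $(\xb+s_k\x_k,\ \yb+t_k\y_k)$ is balanced.
\item Add $s_k\x_k$ to $\xb$, $t_k\y_k$ to $\yb$, $s_k$ to $\sigma$ and $t_k$ to $\tau$. Unless this was the last round, increase $k$ by $1$ and return to Step 2.
\item Let $W=\max\{\sigma,\tau\}$, and let $\x^\circ$ and $\y^\circ$ attain the minima $a(\yb)$ and $b(\xb)$. Output
\[
\xh=\frac{\xb+(W-\sigma)\x^\circ}{W},\qquad \yh=\frac{\yb+(W-\tau)\y^\circ}{W}.
\]
\end{enumerate}

We record three simple facts. First, replacing $\x^*$ by $\x_k$ changes $P$ and $Q$ by at most $(d+1)U/D=\delta$ against any $\y\in Y$. Since costs are at least $1$, it increases them by a factor of at most $1+\delta$. The same holds for $\y^*$ and $\y_k$. Second, $\rho U\le\delta^2\le\delta/2$, so
\begin{equation}
\delta/2\le\theta P(\x_k,\y_k)\le\delta\quad\mbox{and}\quad\theta\ge\frac{\delta}{2U}\ge\rho U.
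\label{eq:theta}
\end{equation}
Third, adding weight $s$ to $\xb$ raises $b$ by at least $s$ and at most $sU$, and likewise for $a$. So if the round starts from a balanced pair, then $s_{\max},t_{\max}\in[0,1]$, and by maximality
\begin{equation}
b(\xb+s_{\max}\x_k)>1-\delta-\rho U,\qquad a(\yb+t_{\max}\y_k)>1-\delta-\rho U.
\label{eq:sat}
\end{equation}

We first check that Step 4 can be carried out, then bound the number of rounds, and then bound the costs.

\begin{lemma}\label{lem:step}
If a round starts from a balanced pair and is not the last, then the point required in Step 4 exists. It can be found by solving $O(\log(U/\delta))$ zero-sum games.
\end{lemma}

\begin{proof}
Let $F(s,t)=v(\xb+s\x_k,\yb+t\y_k)$ for $0\le s\le s_{\max}$ and $0\le t\le t_{\max}$. Throughout this rectangle $a$ and $b$ are at most $1-\delta$, so we only need a grid point of the path with $|F|\le\delta$. Increasing $s$ shrinks the maximizer's strategy set, and increasing $t$ shrinks the minimizer's. Hence
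\begin{equation}
F(s_{\max},0)\le F(0,0)\le\delta\quad\mbox{and}\quad F(0,t_{\max})\ge F(0,0)\ge-\delta.
\label{eq:ends}
\end{equation}

We claim that $F$ changes by at most $2\delta$ between neighboring grid points. Consider a step from $s$ to $s+\rho\le s_{\max}$, and write $\xb'=\xb+s\x_k$ and $\xb''=\xb'+\rho\x_k$. Choose $\y_0\in Y$ with $Q(\xb'',\y_0)\le1-\delta$, and let $p=\delta/U$. Given $\y\in Y(\xb')$, put $\y'=(1-p)\y+p\y_0$. Then
\[
Q(\xb'',\y')\le(1-p)(1+\rho U)+p(1-\delta)\le1+\rho U-p\delta=1,
\]
so $\y'\in Y(\xb'')$. As $|P-Q|\le U$ on $X\times Y$, replacing $\y$ by $\y'$ changes $P-Q$ by at most $2Up=2\delta$ against any $\x\in X$. Therefore $F(s,t)-2\delta\le F(s+\rho,t)\le F(s,t)$. Steps in $t$ are symmetric, and the claim follows.

If neither end of the path has $|F|\le\delta$, then by~(\ref{eq:ends}) we have $F<-\delta$ at the start and $F>\delta$ at the end. We apply binary search to the $O(1/\rho)$ grid points of the path, maintaining one point with $F<-\delta$ and one with $F>\delta$. These can never be neighbors, so the search meets a point with $|F|\le\delta$.
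\end{proof}

By induction, every round starts from a balanced pair.

\begin{lemma}\label{lem:rounds}
The algorithm performs $O\big(d\,\delta^{-2}\log(dU/\delta)\big)$ rounds.
\end{lemma}

\begin{proof}
Suppose round $k$ is not the last and $\min\{s_k,t_k\}<\theta$. Then $(s_k,t_k)$ lies on the first or last segment of~(\ref{eq:path}), so $s_k=s_{\max}$ or $t_k=t_{\max}$. By~(\ref{eq:sat}), the next round has $\min\{s_{\max},t_{\max}\}<\rho U$, and by~(\ref{eq:theta}) it is the last. So it suffices to bound any $T\ge1$ such that each of the first $T$ rounds has $s_k,t_k\ge\theta$.

Define a $T\times T$ matrix by $G_{kl}=t_lP(\x_k,\y_l)$. Its rank $r$ is at most $d$, and its entries lie in $[0,U]$. By~(\ref{eq:theta}), $G_{kk}\ge\delta/2$. In round $k$ the strategy $\x^*$ is active, so
\[
\sum_{l<k}G_{kl}=P(\x_k,\yb)\le(1+\delta)P(\x^*,\yb)\le2.
\]
Choose $r$ rows of $G$ that span a parallelepiped of maximum volume. By Cramer's rule, row $k$ is a combination of them with a coefficient vector $\bu_k\in[-1,1]^r$. Let $\bw_l\in[0,U]^r$ be column $l$ restricted to the chosen rows, so that $G_{kl}=\bu_k^T\bw_l$.

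Let $A_k=I/r+\sum_{l<k}\bw_l\bw_l^T$. Then $\bu_k^TA_k\bu_k\le1+\sum_{l<k}G_{kl}^2\le5$. The Cauchy--Schwarz inequality gives $\delta^2/4\le(\bu_k^T\bw_k)^2\le5\,\bw_k^TA_k^{-1}\bw_k$, and so
\[
\det A_{k+1}=(1+\bw_k^TA_k^{-1}\bw_k)\det A_k\ge(1+\delta^2/20)\det A_k.
\]
On the other hand, $\det A_1=r^{-r}$ and $\det A_{T+1}\le(\mathrm{tr}\,A_{T+1}/r)^r$, where $\mathrm{tr}\,A_{T+1}\le1+TrU^2$. Hence
\[
(1+\delta^2/20)^T\le(1+TdU^2)^d,
\]
which implies the bound.
\end{proof}

\begin{lemma}\label{lem:budget}
Initially and after every round,
\begin{align}
P(\xb,\y)&\le(1+3\delta)\,Q(\xb,\y)\quad\mbox{for all }\y\in Y(\xb),\label{eq:inv1}\\
Q(\x,\yb)&\le(1+3\delta)\,P(\x,\yb)\quad\mbox{for all }\x\in X(\yb),\label{eq:inv2}\\
\max\{P(\xb,\yb),Q(\xb,\yb)\}&\le(1+7\delta)(\sigma+\tau).\label{eq:inv3}
\end{align}
\end{lemma}

\begin{proof}
All three hold at the start. Suppose they hold for the pair $(\xb,\yb)$ that begins round $k$. This pair is balanced and $\x^*$ is optimal, so $P(\x^*,\y)-Q(\x^*,\y)\le\delta$ for all $\y\in Y(\xb)$. After rounding,
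\[
P(\x_k,\y)\le Q(\x_k,\y)+3\delta\le(1+3\delta)\,Q(\x_k,\y)\quad\mbox{for all }\y\in Y(\xb).
\]
Since $Y(\xb+s_k\x_k)\subseteq Y(\xb)$, adding $s_k$ times this inequality to~(\ref{eq:inv1}) shows that~(\ref{eq:inv1}) is preserved. The argument for~(\ref{eq:inv2}) is symmetric.

Now let $K$ be either $P$ or $Q$. During the round, $K(\xb,\yb)$ increases by
\begin{equation}
s_kK(\x_k,\yb)+t_kK(\xb,\y_k)+s_kt_kK(\x_k,\y_k).
\label{eq:inc}
\end{equation}
As $\x^*\in X(\yb)$, we have $P(\x^*,\yb)\le1$, and~(\ref{eq:inv2}) gives $Q(\x^*,\yb)\le1+3\delta$. So $K(\x_k,\yb)\le(1+\delta)(1+3\delta)\le1+5\delta$. Similarly $K(\xb,\y_k)\le1+5\delta$.

For the third term, $P-Q$ equals $v(\xb,\yb)$ at $(\x^*,\y^*)$, so it has absolute value at most $5\delta$ at $(\x_k,\y_k)$. Thus $K(\x_k,\y_k)\le2P(\x_k,\y_k)$. In both cases of Step 4 we have $\min\{s_k,t_k\}\le\theta$, so by~(\ref{eq:theta}) the third term is at most $2\delta\max\{s_k,t_k\}$. Hence~(\ref{eq:inc}) is at most $(1+7\delta)(s_k+t_k)$, and~(\ref{eq:inv3}) is preserved.
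\end{proof}

\begin{theorem}\label{thm:alg}
In any game with positive bilinear costs and linear best response oracles, a $(2+\eps)$-equilibrium can be computed in time polynomial in $d$, $L$ and $1/\eps$. Each of its strategies uses at most $d+1$ pure strategies.
\end{theorem}

\begin{proof}
Let $(\xb,\yb)$ be the pair after the last round. By~(\ref{eq:sat}), both $a(\yb)$ and $b(\xb)$ lie in $[1-2\delta,1-\delta]$. In particular $W>0$. Assume that $\sigma\le\tau=W$, the other case being symmetric. Then $W\yh=\yb$ and $W\xh=\xb+(W-\sigma)\x^\circ$. Adding weight cannot lower $b$, so
\[
\min_{\x\in X}P(\x,\yh)\ge\frac{1-2\delta}{W}\quad\mbox{and}\quad\min_{\y\in Y}Q(\xh,\y)\ge\frac{1-2\delta}{W}.
\]
Let $K$ be $P$ or $Q$. Since $\x^\circ\in X(\yb)$, inequality~(\ref{eq:inv2}) gives $K(\x^\circ,\yb)\le1+3\delta$. Together with~(\ref{eq:inv3}), this yields
\[
W^2K(\xh,\yh)\le(1+7\delta)(\sigma+W)+(1+3\delta)(W-\sigma)\le2(1+7\delta)W.
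\]
So for each player, the ratio of the expected cost to the cost of a best response is at most
\[
\frac{2(1+7\delta)}{1-2\delta}=2+\frac{18\delta}{1-2\delta}\le2+20\delta\le2+\eps.
\]

It remains to check the running time. The coordinates of $\xb$ and $\yb$ are always multiples of $\rho/D$, and $\sigma,\tau\le1$, so their encoding length is polynomially bounded throughout. The numbers $s_{\max}$ and $t_{\max}$ are found by binary search using the oracles. By Lemmas~\ref{lem:step} and~\ref{lem:rounds}, we solve $O(d\eps^{-2}\log^2(2d\mu/\eps))$ zero-sum games, each in polynomial time by Lemma~\ref{lem:zs}. Finally we decompose $\xh$ and $\yh$ into at most $d+1$ vertices, as in that lemma.
\end{proof}

\section{Imitation Approach}
\label{sec:hard}

We now show that the factor $2$ cannot be improved. Our hard instances are {\em Bayesian games} of a simple kind. Each player privately receives a type from $[N]=\{1,\ldots,N\}$, independently and uniformly, and then chooses an action. The costs are given by a table indexed by the two types and the two actions. A pure strategy assigns an action to each type, and its cost is averaged over the types. If we record a pure strategy as the $0$--$1$ vector of the type--action pairs it uses, the costs are bilinear. A linear objective can be minimized separately for each type, so the oracles are immediate.

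An instance of Pure-Circuit has $N$ nodes, each of which is the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$, subject to the following rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs are equal to it.
\end{itemize}
\cite{DFHM} proved that finding a solution is PPAD-complete.

We turn an instance into a map $f:[0,1]^N\to[0,1]^N$. Let $j_1(i)$ and $j_2(i)$ be the inputs of the gate whose output is $i$, where the two are equal for a PURIFY gate. Coordinate $i$ of $f(\z)$ is $f_i(z_{j_1(i)},z_{j_2(i)})$, where $f_i(p,q)$ is the truncation to $[0,1]$ of
\[
2-3(p+q),\qquad 3p-\tfrac12\qquad\mbox{or}\qquad 3p-\tfrac32,
\]
according to whether $i$ is the output of a NOR gate, the first output of a PURIFY gate, or the second. Each $f_i$ is $3$-Lipschitz in each argument.

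Suppose $\|f(\z)-\z\|_\infty\le1/10$. Give node $i$ the value $0$ if $z_i\le1/10$, the value $1$ if $z_i\ge9/10$, and $\bot$ otherwise. Whenever a rule prescribes the value of an output $i$, the function $f_i$ equals that value exactly. At a PURIFY gate, the first function is $1$ if $p\ge1/2$ and the second is $0$ if $p\le1/2$. So we obtain a solution.

The game is a version of MEET in which one player's target is pushed slightly in the direction of $f$. Fix a rational $\eps\in(0,1]$ and let
\[
\eta=\frac{\eps}{36N},\qquad m=\left\lceil\frac{60N}{\eps\eta}\right\rceil,\qquad c=\frac{N}{m^2},\qquad\Gamma=\left\{0,\frac1m,\ldots,1\right\}.
\]
For $\bs\in[0,1]^N$ and $\bt=(t_i^0,t_i^1,t_i^2)_{i\in[N]}\in[0,1]^{3N}$, define
\[
g(\bt)_i=(1-\eta)t_i^0+\eta f_i(t_i^1,t_i^2),\qquad h(\bs)_i=(s_i,s_{j_1(i)},s_{j_2(i)}).
\]
Then $h$ is linear and
\begin{equation}
g(h(\z))=\z+\eta\,(f(\z)-\z).
\label{eq:comp}
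\end{equation}
We use the Euclidean norm on $\mathbb{R}^N$, and on $\mathbb{R}^{3N}$ the norm given by $\|\bt\|_\eta^2=\sum_i\big((t_i^0)^2+\eta(t_i^1)^2+\eta(t_i^2)^2\big)$. With $\kappa=1+\eps/2$, we have
\begin{equation}
\|g(\bt)-g(\bt')\|^2\le\kappa\|\bt-\bt'\|_\eta^2,\qquad\|h(\bs)-h(\bs')\|_\eta^2\le\kappa\|\bs-\bs'\|^2.
\label{eq:lip}
\end{equation}
Indeed, the first inequality holds with the constant $1+18\eta$, by applying the Cauchy--Schwarz inequality with the vector $(1,3\sqrt\eta,3\sqrt\eta)$ in each coordinate. The second holds with the constant $1+2N\eta$. Both constants are at most $\kappa$.

In the game, which we call IMITATE, Player I has a type $j$ and an action $u\in\Gamma$. Player II has a type $i$ and an action $(w^0,w^1,w^2)\in\Gamma^3$. Their costs are
\begin{align*}
B_1&=c+N^2\,\mathbf 1[j=i]\,\big(u-(1-\eta)w^0-\eta f_i(w^1,w^2)\big)^2,\\
B_2&=c+N^2\Big(\mathbf 1[j=i](w^0-u)^2+\eta\,\mathbf 1[j=j_1(i)](w^1-u)^2+\eta\,\mathbf 1[j=j_2(i)](w^2-u)^2\Big).
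\end{align*}
The table has size polynomial in $N$ and $1/\eps$, and its entries lie in $[c,3N^2]$. Pure strategies are vectors $\bs\in\Gamma^N$ and $\bt\in\Gamma^{3N}$. Averaging over the types gives
\[
C_1(\bs,\bt)=c+\|\bs-g(\bt)\|^2,\qquad C_2(\bs,\bt)=c+\|\bt-h(\bs)\|_\eta^2.
\]

\begin{lemma}\label{lem:sound}
Let $\x$ and $\y$ be mixed strategies in IMITATE such that
\begin{equation}
C_1(\x,\y)+C_2(\x,\y)\le(2-\eps)\big(\beta_1(\y)+\beta_2(\x)\big)+c.
\label{eq:sum}
\end{equation}
Let $z_j$ be the expected action of Player I when his type is $j$. Then $\|f(\z)-\z\|\le1/10$.
\end{lemma}

\begin{proof}
Let $S$ and $T$ be independent pure strategies drawn according to $\x$ and $\y$. Then $\E S=\z$ and $\E h(S)=h(\z)$. Put $\bar g=\E g(T)$ and
\begin{align*}
E_1&=\E\|S-\bar g\|^2, & V_1&=\E\|g(T)-\bar g\|^2,\\
E_2&=\E\|T-h(\z)\|_\eta^2, & V_2&=\E\|h(S)-h(\z)\|_\eta^2.
\end{align*}
By independence, $C_k(\x,\y)=c+E_k+V_k$ for $k=1,2$. Player I can play the grid point nearest to $\bar g$, and Player II can play the grid point nearest to $h(\z)$. In each case the squared rounding error is at most $N/m^2=c$, so $\beta_k\le2c+V_k$.

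The mean of a random vector minimizes the expected squared distance to it. So by~(\ref{eq:lip}),
\[
V_1\le\E\|g(T)-g(h(\z))\|^2\le\kappa E_2,\qquad V_2\le\E\|h(S)-h(\bar g)\|_\eta^2\le\kappa E_1.
\]
Write $E=E_1+E_2$ and $V=V_1+V_2$, so that $V\le\kappa E$. From~(\ref{eq:sum}) we get $2c+E+V\le(2-\eps)(4c+V)+c$. Therefore
\[
E\le7c+(1-\eps)\kappa E\le7c+(1-\eps/2)E,
\]
and $E\le14c/\eps$. Finally, by~(\ref{eq:comp}) and Jensen's inequality,
\[
\eta\|f(\z)-\z\|\le\|\z-\bar g\|+\|\bar g-g(h(\z))\|\le\sqrt{E_1}+\sqrt{\kappa E_2}\le\sqrt{(1+\kappa)E}\le\sqrt{35c/\eps}.
\]
The choice of $m$ gives $c/\eps\le\eta^2/3600$, so the last expression is at most $\eta/10$.
\end{proof}

\begin{theorem}\label{thm:hard}
For every $\eps\in(0,1]$, it is PPAD-hard to find a $(2-\eps)$-equilibrium of a two-player Bayesian game given by an explicit table of positive integer costs.
\end{theorem}

\begin{proof}
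By decreasing $\eps$ we may assume it is rational. Given an instance of Pure-Circuit, construct IMITATE and clear denominators, which does not change its $(2-\eps)$-equilibria. Each of these satisfies~(\ref{eq:sum}). By Lemma~\ref{lem:sound} it yields a point $\z$ from which we read off a solution.
\end{proof}

To obtain a bimatrix game we let the players choose their own types. A zero-sum side bet then keeps the types almost uniform. The bet has value zero, so it does not inflate the costs against which errors are measured.

\begin{theorem}\label{thm:relative}
For every $\gamma\in[0,1)$, it is PPAD-complete to find a relative $\gamma$-approximate Nash equilibrium of a bimatrix game with payoffs in $[-1,1]$.
\end{theorem}

\begin{proof}
The problem is in PPAD because an exact equilibrium is a solution. For hardness we may assume $\gamma$ is rational, and by scaling we may ignore the range of the payoffs. Construct IMITATE with $\eps=1-\gamma$, and let
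\[
H=3N^2,\qquad M=\frac{48NH^2}{\eps c},\qquad\xi=\frac{6NH}{\eps M}=\frac{c}{8H}.
\]
The rows of the bimatrix game are the type--action pairs of Player I, and the columns are those of Player II. The costs are
\[
\tilde C_1=B_1+Z,\qquad\tilde C_2=B_2-Z,\qquad\mbox{where }Z=M\big(\mathbf 1[i=j]-1/N\big).
\]
Let $(\x,\y)$ be a relative $\gamma$-approximate equilibrium, with best response costs $\tilde\beta_1$ and $\tilde\beta_2$. The function $\phi(u)=u+\gamma|u|$ is increasing. It equals $(2-\eps)u$ for $u\ge0$ and $\eps u$ for $u\le0$. Adding the two equilibrium conditions cancels $Z$, and gives
\begin{equation}
0\le B_1(\x,\y)+B_2(\x,\y)\le\phi(\tilde\beta_1)+\phi(\tilde\beta_2).
\label{eq:cancel}
\end{equation}

Let $\mathbf p$ and $\mathbf q$ be the distributions of the types under $\x$ and $\y$. Player I can choose the type with least $q_i$, and Player II the type with greatest $p_j$. Hence
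\[
\tilde\beta_1\le H-M\big(1/N-\min_iq_i\big)\le H,\qquad\tilde\beta_2\le H-M\big(\max_jp_j-1/N\big)\le H.
\]
So each term on the right of~(\ref{eq:cancel}) is at most $2H$, and therefore each is at least $-2H$. It follows that $\tilde\beta_k\ge-2H/\eps$. Thus $1/N-\min_iq_i$ and $\max_jp_j-1/N$ are at most $3H/(\eps M)$, and both $\mathbf p$ and $\mathbf q$ are within $\ell_1$ distance $\xi$ of the uniform distribution.

Obtain $\x'$ and $\y'$ by making the types exactly uniform and keeping the distribution of the action given the type. (For a type of probability zero, choose any action.) Then $\|\x-\x'\|_1\le\xi$ and $\|\y-\y'\|_1\le\xi$. We may regard $\x'$ and $\y'$ as strategies in IMITATE, and their costs there satisfy
\[
C_k(\x',\y')\le B_k(\x,\y)+2H\xi.
\]
Let $\beta_1$ and $\beta_2$ be the best response costs against them in IMITATE. A player who uses such a best response in the bimatrix game has a uniform type, so the expectation of $Z$ is zero. Therefore $\tilde\beta_k\le\beta_k+H\xi$. The right-hand side is positive, so $\phi(\tilde\beta_k)\le(2-\eps)\beta_k+2H\xi$. Substituting into~(\ref{eq:cancel}),
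\[
C_1(\x',\y')+C_2(\x',\y')\le(2-\eps)(\beta_1+\beta_2)+8H\xi.
\]
As $8H\xi=c$, this is~(\ref{eq:sum}), and Lemma~\ref{lem:sound} gives a solution of the Pure-Circuit instance.
\end{proof}

\section{Applications}
\label{sec:app}

\subsection{Bimatrix, Bayesian and Extensive-Form Games}

Consider a two-player game given by an explicit tree, with perfect recall, rational chance probabilities and positive integer costs at the leaves. In the sequence form \citep{KMS}, a pure strategy is a $0$--$1$ vector indexed by the player's sequences of moves, and the expected costs are bilinear. A linear objective can be minimized by backward induction over the player's information sets, so Theorem~\ref{thm:alg} applies. Bimatrix games and Bayesian games are special cases. Combining this with Theorem~\ref{thm:hard}, we obtain the following.

\begin{theorem}\label{thm:efg}
For two-player extensive-form games with perfect recall and positive costs, finding an $\alpha$-equilibrium takes polynomial time for every $\alpha>2$, and is PPAD-hard for every $\alpha\in[1,2)$. The same holds for two-player Bayesian games. The algorithm also applies to all bimatrix games with positive costs.
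\end{theorem}

\subsection{Searching for a Lost Hiker}

In the game BOX of \cite{HLP}, a Searcher orders $n$ locations with positive integer search times $c_1,\ldots,c_n$. Let $T_j(\pi)$ be the time at which she finishes location $j$ under the ordering $\pi$. Suppose now that the other player is a hiker, who chooses a shelter $i$ and pays an exposure cost that grows with $T_i(\pi)$. The Searcher also has duties at the other locations, whose urgency may depend on $i$. In general, let each player's cost be a positive affine function of $(T_1,\ldots,T_n)$, with integer coefficients that depend on $i$. We call this game RESCUE.

We represent $\pi$ by the vector $(1,T_1,\ldots,T_n)$, so the oracle must minimize $\sum_jw_jT_j$ for weights of either sign. The sum $\sum_jc_jT_j$ is the same for every ordering. We may therefore add a multiple of $\mathbf c$ to $\bw$ to make the weights positive, and then apply the rule of \cite{Smith}. If the ordering must be an expanding search of a rooted tree, we use the algorithm of \cite{Sidney} instead. Theorem~\ref{thm:alg} gives the following.

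\begin{theorem}
A $(2+\eps)$-equilibrium of RESCUE, in boxes or on a tree, can be computed in time polynomial in the input size and $1/\eps$.
\end{theorem}

\subsection{A Hider with His Own Objective}

Finally, suppose the Searcher minimizes a positive integer cost $C$, while a Hider with $n$ pure strategies {\em maximizes} an unrelated non-negative reward $R$. Both functions are computable in polynomial time. This case is much easier than the one above. It needs a single zero-sum game, together with the mixing device of \cite{FNS}.

\begin{proposition}
Suppose the Searcher has a polynomial time $\alpha$-approximate best response oracle for $C$. Then one can compute in polynomial time strategies under which the Searcher pays at most $1+\alpha$ times her best response cost, and the Hider receives at least $1/(1+\alpha)$ times his best response reward.
\end{proposition}

\begin{proof}
The proof of Theorem 1 of \cite{HLP} produces, in polynomial time, strategies $\xh,\yh$ and a number $v$ such that $C(\x,\yh)\le v\le\alpha C(\xh,\y)$ for all $\x$ and $\y$. Let $i$ maximize $R(i,\yh)$. The Searcher plays $\yh$. The Hider plays $i$ with probability $1/(1+\alpha)$ and $\xh$ otherwise. His guarantee follows from $R\ge0$. The Searcher pays at most $v$, and every response costs her at least $\frac{\alpha}{1+\alpha}\cdot\frac v\alpha=\frac{v}{1+\alpha}$.
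\end{proof}

For example, the factor is $2$ for BOX. It is $3$ for the precedence-constrained and submodular search games of \cite{HLP}, whatever reward the Hider has.

\section{Conclusion}

Solving zero-sum games is enough to approximate equilibria of arbitrary two-player games with positive bilinear costs within any factor above $2$. No polynomial time algorithm achieves a factor below $2$, unless every problem in PPAD can be solved in polynomial time.

We leave two questions open. Our lower bound for positive costs uses private types, and our lower bound for bimatrix games uses costs of both signs. So we have not shown that $2$ is optimal for explicit bimatrix games with positive costs. For those games, the result of \cite{R16}, applied to costs in $[1,2]$, rules out some factor above $1$ under the exponential time hypothesis for PPAD. We also do not know whether a constant factor can be achieved for two minimizers when each oracle handles only its own player's cost, or is only approximate.

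\end{document}
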